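# Compressive Phase Retrieval with Error Proportional to the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse complex signal is to be estimated from $M$ noisy intensity measurements. We ask how large $M$ must be for the mean squared error to be bounded by a constant times the noise variance. In large ambient dimension the answer is exactly $2k+1$. This holds for a fixed signal with random measurement vectors, and also for a Gaussian signal with fixed vectors. For the $p$th error moment, $p\le 2k-2$, the answer is $2k+p-1$. This count is exact in the first model. In the second it is exact under a parity condition and always correct up to $O(\log k)$. We also show that the four-mask algorithm of Yapar, Pohl and Boche misses proportionality by at least a logarithmic factor, however many frequencies are sampled.

## 1. Introduction

An optical detector records intensities, and it records them with noise. Many phase retrieval schemes become simple by giving up a null set of signals. The scheme of Yapar, Pohl and Boche [1] is a clear example. Its four masks make each Fourier coefficient interfere with the first signal entry, and a sparse $x$ is recovered provided $x[1]\neq0$.

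Without noise, excluding a null set costs nothing for a random signal. With noise, signals near that set are recovered badly, and they may dominate the mean error. The last experiment in [1] hints at this: the error looks proportional to the noise, but it is larger for random $|x[1]|$ than for fixed $|x[1]|$. The error bound for the underlying algorithm [2, Thm. 4.3] also blows up as $x[1]\to0$. So we ask: *how many intensities are needed for the mean error to be truly proportional to the noise?*

For non-sparse signals in $\mathbb C^N$, two thresholds are known. Almost every signal is determined by $2N$ generic intensities [3, 4], and Xu [5] recently proved that no smaller system does this. Every signal is determined by $4N-4$ generic intensities [6]. That number is optimal for $N=2^j+1$ [6] and always optimal up to $O(\log N)$ [7], although $11$ vectors suffice in $\mathbb C^4$ [8]. A system that determines every signal is Lipschitz stable [9].

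For $k$-sparse signals, $4k-2$ generic intensities give uniqueness [10, 11], and $O(k\log(N/k))$ give efficient stable recovery [12]. The ratio of mean squared error to noise variance was studied for linear measurements in a high-dimensional limit by Wu and Verdú [13]. Bayes-optimal phase retrieval in that limit is treated in [14].

The present paper finds the number of measurements in finite dimension. Each additional measurement buys one more error moment. This fills the range between the two known thresholds, and it shows that mean-square stability needs only about half the measurements required for uniqueness of all signals. The lower bounds hold for all measurement vectors and all estimators.

## 2. Signal Model and Notations

**Notations.** For $S\subset\{1,\dots,N\}$, let $\mathbb C^S$ be the space of vectors supported in $S$. The union of these spaces over $|S|=k$ is $\Sigma_k^N$, and $2\le k\le N$ throughout. Errors are measured by
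$$d(x,z)=\min_{|\zeta|=1}\|x-\zeta z\|.$$
The matrix $A\in\mathbb C^{M\times N}$ has rows $\ell_m=\varphi_m^*$, and $|Ax|$ is the vector of moduli. We put
$$B(u,v)=\big(\operatorname{Re}\,\ell_m(u)\overline{\ell_m(v)}\big)_{m=1}^M ,$$
so that $2B(u,\cdot)$ is the derivative of $x\mapsto|Ax|^2$ at $u$.

Dimensions are real unless stated otherwise, and matrices carry the operator norm. We use standard facts on dimension, stratification and selection for semialgebraic sets [15]. Constants $c,C>0$ may depend on $k,N,p$ and, in lower bounds, on $A$. They never depend on the noise level or the estimator.

**Problem Statement.** As in the simulations of [1], the data are
$$b_m=|\ell_m(x)+\nu_m|^2,\qquad m=1,\dots,M,$$
with independent circular complex Gaussian $\nu_m$ of variance $\sigma^2$. An estimator $\tilde x$ may depend on $b$, $A$ and $\sigma$. For an integer $p\geq1$, its risk is $g(x)=\mathbb E_\nu\, d(x,\tilde x)^p$. We consider two versions of this compressive phase retrieval (CPR) problem.

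* *Worst-case signal.* $M^{\rm wc}_p$ is the least $M$ for which some random matrix $A$ and some estimator satisfy $\sup_{x\in\Sigma_k^N}\mathbb E_A\,g(x)=O(\sigma^p)$ as $\sigma\to0$.
* *Random signal.* Let $x$ have a uniformly random support of size $k$ and independent standard complex Gaussian entries on it. Put $R_p(\sigma)=\mathbb E_x\, g(x)$. Then $M_p^{\rm av}$ is the least $M$ for which some fixed $A$ and some estimator satisfy $R_p(\sigma)=O(\sigma^p)$.

All lower bounds below are for sufficiently small $\sigma$.

## 3. General Approach

**Theorem 1.**

*(a) Both $M_p^{\rm wc}$ and $M_p^{\rm av}$ are at most $2k+p-1$. Gaussian measurement vectors achieve this.*

*(b) If $s:=k-\lceil p/2\rceil\ge1$ and $N\ge 2k(4k)^{p/s}$, then $M_p^{\rm wc}=2k+p-1$.*

*(c) Let $p\le 2k-1$ and $r=\lfloor p/2\rfloor$, and let $2^\gamma$ be the largest power of $2$ dividing $\binom{k+r-1}{r}$. For every $N\ge k$,*
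$$M_p^{\rm av}\ge 2k+2r-1-2\gamma .$$
*If $\gamma=0$, then $M_p^{\rm av}=2k+p-1$.*

*(d) $M_2^{\rm av}=2k+1$ for odd $k$ and all $N\geq k$, and for even $k$ and all $N\ge N_0(k)$.*

*Remark.* Kummer's theorem gives $\gamma<1+\log_2k$, so (c) always determines $M_p^{\rm av}$ up to $O(\log k)$. For $k=N=2^j+1$ it is exact for all $p\le 2N-3$. The values then run through every integer from the threshold $2N$ of [5] to the threshold $4N-4$ of [6]. Some correction term is unavoidable, because by [8, 9] the formula $2k+p-1$ fails for $k=N=4$ and $p=5$.

The lower bounds compare the error near an ill-posed set with the volume of a tube around it, as in Demmel's analysis of condition numbers [16]. The statistical tool is Le Cam's two-point method.

**Lemma 1.** *Fix $A$, an estimator, and supports $S,S'$ of size $k$.*

*(i) If $\big\||Ax|-|Az|\big\|\le C\sigma$, then $g(x)+g(z)\ge c\,d(x,z)^p$.*

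*(ii) Let $\Gamma:D\to\mathbb C^{S'}$, with $D\subset\mathbb C^S$, be smooth and injective with $|\det\Gamma'|\ge c$. If all pairs $(x,\Gamma x)$ satisfy the hypothesis of (i) and $d(x,\Gamma x)\ge t$, then*
$$\int_Dg+\int_{\Gamma D}g\ge c\,t^p\operatorname{vol}D .$$

*(iii) Let $\Gamma$ be a diffeomorphism between submanifolds of codimension $q$ in $\mathbb C^S$ and $\mathbb C^{S'}$. If $|A\Gamma x|=|Ax|$ everywhere and $d(x,\Gamma x)>0$ somewhere, then $R_p(\sigma)\ge c\,\sigma^q$.*

*Proof.* By circular symmetry, $b$ has the law of $\big||Ax|+\nu\big|^2$. In (i), the two laws therefore share a part of mass at least $c$. Any estimate is at distance at least $d(x,z)/2$ from $x$ or from $z$. This proves (i), and integration gives (ii).

For (iii), extend $\Gamma$ to a local diffeomorphism of the ambient spaces near a point with $d(x,\Gamma x)>0$. Apply (ii) to the $\sigma$-tube around a small piece of the submanifold. This tube has volume at least $c\sigma^q$, and $|Ax|-|A\Gamma x|=O(\sigma)$ on it. ∎

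For a support $S$, let $Z$ be the set of $\mathbb C$-linearly independent pairs $u,v\in\mathbb C^S$ with $B(u,v)=0$. Such pairs are the usual obstruction to injectivity [17]. Define
$$\Xi=\{u:(u,v)\in Z\text{ for some }v\},\qquad \Lambda=\bigcup_{(u,v)\in Z}(\mathbb Cu+\mathbb Cv).$$
Both sets are semialgebraic and invariant under nonzero complex scalars, and $\Xi\subset\Lambda$. We call the points of $\Xi$ *singular*.

If $u\ne0$ is not singular, then $Au\ne0$ and $B(u,\cdot)$ has kernel $\mathbb R\,iu$ on $\mathbb C^S$, hence rank $2k-1$. If $x,z\in\mathbb C^S$ are independent and $|Ax|=|Az|$, then $(x+z,x-z)\in Z$, so $x\in\Lambda$.

**Lemma 2.** *If $\operatorname{codim}\Lambda<p$ or $\operatorname{codim}\Xi\le p$ for some $S$, then every estimator has $R_p(\sigma)\ge c\,\sigma^p\log(1/\sigma)$.*

*Proof.* First let $q=\operatorname{codim}\Lambda<p$. On $Z\times\mathbb C^2$ define
$$\Theta=\alpha u+\beta v,\qquad \Theta'=\bar\alpha u-\bar\beta v .$$
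Each $\ell_m(u)\overline{\ell_m(v)}$ is imaginary, so $|A\Theta|=|A\Theta'|$.

On some smooth stratum of $Z$, the map $\Theta$ attains its maximal rank $2k-q$ at some point $(u,v,\alpha,\beta)$. For this $(u,v)$, the minors of the differential are real polynomials in $(\alpha,\beta)$. We can therefore choose $(\alpha,\beta)$ so that both $\Theta$ and $\Theta'$ have rank $2k-q$ and $\operatorname{Re}\alpha\bar\beta\ne0$. The last condition makes their values independent. Both maps embed a small $(2k-q)$-dimensional disc transversal to the two kernels. Lemma 1(iii) now gives $R_p\ge c\sigma^q$, which suffices.

In the remaining case, $\operatorname{codim}\Lambda=\operatorname{codim}\Xi=p$. Stratify compatibly with $\Lambda$, $\Xi$ and the subspaces $\ker\ell_m$. This yields an open set $O$ with the following properties:

* $X=\Xi\cap O=\Lambda\cap O$ is a nonempty manifold of codimension $p$.
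* Each $\ell_m$ either vanishes on $X$ or is bounded away from zero on $O$.
* There is a smooth unit vector $v(u)$ with $(u,v(u))\in Z$ for $u\in X$.

For small $t$, the point $u+tv(u)$ lies in $\Lambda\cap O=X$. Hence every row that vanishes on $X$ also vanishes at $v(u)$.

Shrink $O$, let $\pi$ be the nearest-point projection to $X$, and put $\Gamma x=x+tv(\pi x)$. Let $D_\rho$ be the set of points at distance between $\rho$ and $2\rho$ from $X$. There,
$$|\ell_m(\Gamma x)|^2-|\ell_m(x)|^2=2t\,B_m(x-\pi x,v)+t^2|\ell_m(v)|^2 .$$
The rows vanishing on $X$ are unchanged by $\Gamma$, and the others are bounded below. Thus $|A\Gamma x|-|Ax|=O(t\rho+t^2)$.

Take $t=\sigma/(2\rho)$ with $\sqrt\sigma\le\rho\le c$. The difference is then $O(\sigma)$, and $t\le\rho/2$. Also $d(x,\Gamma x)\ge ct$, since $v(\pi x)$ stays away from $\mathbb Cx$. Lemma 1(ii) gives
$$\int_{D_\rho}g+\int_{\Gamma D_\rho}g\ge c\,(\sigma/\rho)^p\rho^p=c\,\sigma^p .$$
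For dyadic $\rho$ these sets have bounded overlap, and there are at least $c\log(1/\sigma)$ such $\rho$. ∎

## 4. CPR – Gaussian Measurements

A plain covering argument would lose a factor $\log(1/\sigma)$ at $M=2k+p-1$, since every distance scale would contribute equally. We avoid this by showing that, at most scales, the normalized competitors form a thin shell.

*Proof of Theorem 1(a).* Let $A$ have $M=2k+p-1$ rows with independent standard complex Gaussian entries. Let $\tilde x$ minimize $\big\||Az|-\sqrt b\big\|$ over $z\in\Sigma_k^N$. Then $d(x,\tilde x)\le\omega(x,2\|\nu\|)$, where
$$\omega(x,\varepsilon)=\sup\big\{d(x,z):z\in\Sigma_k^N,\ \big\||Az|-|Ax|\big\|\le\varepsilon\big\}.$$
Call the vectors $z$ in this supremum *feasible*. The worst-case claim follows once we prove
$$\mathbb E_A\,\omega(x,\varepsilon)^p\le C\varepsilon^p\qquad\text{for all }x\in\Sigma_k^N,\ \varepsilon>0. \tag{1}$$

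*A small-ball bound.* Let $Q$ be Hermitian with $\|Q\|=1$, and let $\eta\le1/2$. After diagonalizing, $\pm\varphi^*Q\varphi=E-F$ and $\|\varphi\|^2=E+G$. Here $E$ is standard exponential and independent of $(F,G)$, and $|F|\le G$. If $|E-F|\le\eta(1+E+G)$, then $E\le1+3G$, so $|E-F|\le\eta(2+4G)$. This event has probability at most $8N\eta$.

Now let $\mathcal Q$ be a set of Hermitian matrices of norm at least $1/6$ that has an $\eta$-net of size $n$. A union bound over the net gives
$$\mathbb P\big(\exists Q\in\mathcal Q:\ |\varphi_m^*Q\varphi_m|\le3\eta\|\varphi_m\|\ \text{for all } m\big)\le Cn\,\eta^M. \tag{2}$$

*Parametrizing the competitors.* It suffices to treat $z\in\mathbb C^{S}$ for one $S$. Let $x'$ be the restriction of $x$ to $S$, and put $a=\|x-x'\|$ and $\mu=\|x\|$. Write $x'=\|x'\|e$ with a unit vector $e\in\mathbb C^S$, and choose the phase of $z$ so that $\langle z,e\rangle\ge0$. Then $z=x'+\rho v$, where $\rho\geq 0$ and $v$ lies on the $(2k-2)$-dimensional unit sphere of $\{v\in\mathbb C^S:\operatorname{Im}\langle v,e\rangle=0\}$. Moreover $d(x,z)^2=a^2+\rho^2$.

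Put
$$H=zz^*-xx^*=H_0+\rho(vx'^*+x'v^*)+\rho^2vv^*,\qquad\|H_0\|\le2a\mu .$$
Since $\langle z,x\rangle\ge0$,
$$\|H\|\ge\tfrac12\|z-x\|\,\|z+x\|\ge\tfrac12\,d(x,z)\max(\mu,\|z\|).$$
If $z$ is feasible, then $|\varphi_m^*H\varphi_m|\le\varepsilon(\mu+\|z\|)\|\varphi_m\|$ for all $m$.

*The region $\rho\le t_0:=\max(a,\varepsilon)$.* Here $d(x,z)\le2t_0$, which is enough if $a\le\varepsilon$. Otherwise put $\eta=\varepsilon/a$ and $Q=H/(a\mu)$. These matrices have norm at least $1/2$ and an $\eta$-net of size $C\eta^{1-2k}$. By (2), a feasible $z$ exists in this region with probability at most $C\eta^p$. The contribution to (1) is at most $C\varepsilon^p$.

*The regions $t\le\rho\le2t$, with $t=2^jt_0$ and $j\geq0$.* Put $\eta=\varepsilon/t$ and $Q=H/(\rho(\mu+\rho))$. Then $\|Q\|\ge1/6$, and feasibility implies the inequalities in (2). The matrix $Q$ is $2$-Lipschitz in $v$, and differentiation gives
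$$t\,\|\partial_\rho Q\|\le Cw(t),\qquad w(t)=\frac at+\frac{\mu t}{(\mu+t)^2}.$$
So there is an $\eta$-net of size $C\eta^{2-2k}(1+w(t)/\eta)$. By (2), a feasible $z$ exists in this region with probability at most $C\eta^p(\eta+w(t))$. Since $d(x,z)\le3t$, the contribution to (1) is at most
$$C\varepsilon^p\big(\varepsilon/t+w(t)\big).$$
The sum of $\varepsilon/t+w(t)$ over $t=2^jt_0$ is bounded by an absolute constant. This proves (1).

*A fixed matrix.* Let $I_A(\varepsilon)$ be the integral of $\omega(x,\varepsilon)^p$ over the unit ball of $\mathbb C^S$. By (1) and Fatou's lemma, $\liminf_{\varepsilon\to0}\varepsilon^{-p}I_A(\varepsilon)<\infty$ almost surely.

The function $I_A$ is the volume of a semialgebraic family of bounded sets. Such a volume is a polynomial in globally subanalytic functions and their logarithms [18]. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [19], so the lower limit is a limit.

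Almost surely $A$ is injective on each coordinate space of size $k$, so $\omega\le C_A(1+\varepsilon)$ on the unit ball. Hence $I_A(\varepsilon)\le C_A\varepsilon^p$ for all $\varepsilon$. By homogeneity, the integral over the ball of radius $t$ is at most $C_At^{2k}\varepsilon^p$. Averaging over the Gaussian signal and the noise gives $R_p(\sigma)\le C_A'\sigma^p$. ∎

## 5. CPR – Arbitrary Measurements

### Worst-case signals

The hard signals have some entries of size $\sqrt\sigma$. At this scale the measurements are linear up to an error comparable with the noise.

*Proof of Theorem 1(b).* Suppose that a random $A$ with $M\le2k+p-2$ rows has worst-case risk $O(\sigma^p)$. For each $T$ of size $s$, fix $u_T\in\mathbb C^T\setminus\{0\}$ such that, almost surely, every row not vanishing on $\mathbb C^T$ is nonzero at $u_T$. By Fubini's theorem, almost every choice works.

Put $t=\sqrt\sigma$. For $T\subset S$ with $|S|=k$, take the mean of $g$ over the ball of radius $t$ around $u_T$ in $\mathbb C^S$. Let $G_A(\sigma)$ be the sum of all these means and $R_p(\sigma)$. Then $\mathbb E_AG_A=O(\sigma^p)$. We show that $\sigma^{-p}G_A\to\infty$ almost surely, which contradicts Fatou's lemma.

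Fix $A$ and start with $\Omega=\{1,\dots,N\}$. Suppose some row is nonzero on $\Omega$ but vanishes on at least a fraction $(4k)^{-1/s}$ of it. Then replace $\Omega$ by that zero set. Repeat this at most $p$ times. By the assumption on $N$, we keep $|\Omega|\ge2k$.

If $p$ replacements occur, at most $2k-2$ rows are nonzero on $\Omega$. Every nonzero point is then singular for $S\subset\Omega$, and Lemma 2 applies.

Otherwise, sample $s$ elements of $\Omega$ independently and uniformly. Since $M<4k$, with positive probability they meet the support of every row that is nonzero on $\Omega$. Choose $T\subset\Omega$ of size $s$ with this property, and $S,S'\subset\Omega$ of size $k$ with $S\cap S'=T$. For $u=u_T$ and $h\in\mathbb C^\Omega$,
$$|A(u+h)|=|Au|+Jh+O(\|h\|^2),$$
where $J$ is $B(u,\cdot)$ with its nonzero rows divided by $|\ell_m(u)|$.

If $u$ is singular for $S$ or $S'$, take a corresponding unit vector $v$. Lemma 1(ii) for the translation by $tv/2$ gives $G_A\ge ct^p=c\sigma^{p/2}$.

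If not, $J$ has rank $2k-1$ on both spaces. The subspace
$$E=\{h\in\mathbb C^S:Jh\in J\mathbb C^{S'}\}$$
has codimension at most $M-2k+1\le p-1$. As $\mathbb C^T$ has codimension $2\lceil p/2\rceil\geq p$, we have $E\not\subset\mathbb C^T$. The map $J$ sends $E$ and its counterpart in $\mathbb C^{S'}$ onto the same space, with one-dimensional kernels. Hence some real-linear isomorphism $\Gamma_0:\mathbb C^S\to\mathbb C^{S'}$ satisfies $J\Gamma_0=J$ on $E$.

Fix $h_0\in E\setminus\mathbb C^T$ with $\|h_0\|,\|\Gamma_0h_0\|<1$, and a small $\delta>0$. Apply Lemma 1(ii) to $u+h\mapsto u+\Gamma_0h$ on the set
$$\|h-th_0\|\le\delta t,\qquad\operatorname{dist}(h,E)\le\sigma .$$
This set fills a fraction at least $c(\sigma/t)^{p-1}$ of the ball. Paired signals have moduli within $O(\sigma)$. Their distance is at least $ct$, because the second one vanishes on $S\setminus T$. Thus $G_A\ge ct^p(\sigma/t)^{p-1}=c\sigma^{p-1/2}$. ∎

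### Random signals

Topological lower bounds for phase retrieval [7] use that the measurements embed a whole projective space. Here the measurement map may have singular points and double points. Lemma 2 makes these rare enough to be avoided by a projective subspace, and we apply the integrality method of Atiyah and Hirzebruch [20] along that subspace.

We use two standard facts [20, 21]. Let $\xi$ be the hyperplane bundle on $\mathbb{CP}^r$ and $h=c_1(\xi)$.

* The Chern character of any complex bundle on $\mathbb{CP}^r$ lies in $\mathbb Z[y]/(y^{r+1})$, where $y=e^h-1$.
* Let an oriented real bundle have rank $\kappa$ and Pontryagin class $\prod(1+x_i^2)$, and let $w_2$ be the reduction of an integral class $h'$. Then it has a complex spinor bundle with Chern character $2^{\lfloor\kappa/2\rfloor}e^{h'/2}\prod\cosh(x_i/2)$.

*Proof of Theorem 1(c).* Suppose $R_p=O(\sigma^p)$ and fix $S$. By Lemma 2, $\operatorname{codim}\Xi>2r$. Consider the subspaces $U\subset\mathbb C^S$ of complex dimension $r+1$. Those that meet $\Xi$ form a set of dimension at most
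$$2k-2-\operatorname{codim}\Xi+2r(k-1-r)<2(r+1)(k-1-r).$$
The right side is the dimension of the Grassmannian, so some $U$ avoids $\Xi$. Let $P\cong\mathbb{CP}^r$ be its projectivization.

The fibre of $\xi^{\oplus k}$ over a line $\mathbb Cu\in P$, with $\|u\|=1$, is $\operatorname{Hom}(\mathbb Cu,\mathbb C^S)$. The map $f\mapsto B(u,fu)$ does not depend on the phase of $u$. It defines a real bundle map to the trivial bundle $\mathbb R^M$. Its kernel is the trivial line spanned by $u\mapsto iu$. Its cokernel $\mathcal N$ therefore has rank $\kappa=M-2k+1$, and
$$\xi^{\oplus k}\oplus\mathcal N\cong\mathbb R^{M+1}.$$

Thus $\mathcal N$ has Stiefel–Whitney class $(1+h)^{-k}$ modulo $2$ and Pontryagin class $(1+h^2)^{-k}$. With $h'=-kh$, its spinor bundle has Chern character
$$2^{\lfloor\kappa/2\rfloor}e^{-kh/2}\cosh(h/2)^{-k}=2^{\lfloor\kappa/2\rfloor}(1+y/2)^{-k}.$$
The coefficient of $y^r$ is $\pm2^{\lfloor\kappa/2\rfloor-r}\binom{k+r-1}{r}$, and it must be an integer. Hence $\kappa\ge2r-2\gamma$. This is the stated inequality, and with (a) it settles the case of even $p$ and $\gamma=0$.

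It remains to exclude $\kappa=2r$ when $p=2r+1$ and $\gamma=0$. Now Lemma 2 gives $\operatorname{codim}\Lambda>2r$, so we may choose $U$ with no nonzero point in $\Lambda$. Also $A$ is injective on $\mathbb C^S$, since otherwise $\Lambda=\mathbb C^S$. The normalized intensities $|Ax|^2/\|Ax\|^2$ define a smooth map $\beta$ from $\mathbb{CP}^{k-1}$ to an affine space of dimension $M-1=(2k-2)+2r$.

The map $\beta$ is an immersion at the points of $P$, and each of them is the only preimage of its image. By compactness, $\beta$ is an embedding over a neighbourhood of $\beta(P)$, with normal bundle $\mathcal N$ along $P$. Displace $\beta|_P$ along a small section of $\mathcal N$ transversal to the zero section. The displaced map meets $\beta$ transversally, exactly at the zeros of the section. Modulo $2$, their number is
$$w_{2r}(\mathcal N)[P]=\binom{k+r-1}{r}=1 .$$
But maps of closed manifolds of complementary dimensions into an affine space have even intersection number. This contradiction completes the proof. ∎

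*Remark.* For $r=0$, the last step is Xu's degree argument [5].

### Mean squared error at even sparsity

For $p=2$ the binomial coefficient equals $k$, so the topological obstruction vanishes when $k$ is even. We replace it by an argument about neighbouring supports. It uses the phases of a subspace modulo $\pi$, known as its rolled coamoeba [22].

*Proof of Theorem 1(d).* Odd $k$ is covered by (c). The case $p=1$ of (c), with Jensen's inequality, excludes $M<2k$. So suppose $M=2k$ and $R_2=O(\sigma^2)$. Below, "generic" means outside a proper real algebraic subset.

*Step 1: neighbouring supports have tangent images.* Let $|T|=k-1$, and let $S\ne S'$ be supports containing $T$. By Lemma 2, a generic $u\in\mathbb C^T$ is nonsingular for both. Near $u$, the intensity map therefore sends $\mathbb C^S$ and $\mathbb C^{S'}$, modulo phase, diffeomorphically onto hypersurfaces $Y,Y'\subset\mathbb R^{2k}$.

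The intersection $Y\cap Y'$ contains no manifold of dimension $2k-2$. Indeed, the image of $\mathbb C^T$ has dimension only $2k-3$, so Lemma 1(iii) would give $R_2\ge c\sigma$. In particular, $Y$ and $Y'$ are tangent at $|Au|^2$.

This holds for every $S'\supset T$. The common normal vector $\lambda\in\mathbb R^{2k}$, which is unique up to scale, thus annihilates $B(u,\mathbb C^N)$. With $\odot$ denoting the entrywise product, this says
$$A^*(\lambda\odot Au)=0. \tag{3}$$
The entries of $\lambda$ can be taken to be minors of $B(u,\cdot)$. So its support is a fixed row set $I_T$ for generic $u$.

*Step 2: a homogeneous set of columns.* By Ramsey's theorem, if $N\ge N_0(k)$ there is a set $\Omega$ of $k+1$ columns with two properties. First, $I_T$ is the same set $I$ for all $T\subset\Omega$ of size $k-1$. Second, for every row set, the rank of the submatrix on columns $G\subset\Omega$ depends only on $|G|$. Once this rank stops growing with $|G|$, it stays constant. Hence
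$$\operatorname{rank}A_{I,G}=\min(|G|,\rho),\qquad\rho:=\operatorname{rank}A_{I,\Omega},$$
where these ranks are complex. Fix $T\subset S,S'\subset\Omega$ as in Step 1, and another $(k-1)$-set $T'\subset S$.

Suppose $\rho\le k-1$. Then $A_{I,T}$ and $A_{I,\Omega}$ have the same range. By (3), the intensity map on $\mathbb C^\Omega$ has rank at most $2k-1$ on a dense set, hence everywhere. Its rank is therefore constant near $u$. By the constant rank theorem, $Y$ and $Y'$ coincide near $|Au|^2$, contrary to Step 1.

So $\rho\in\{k,k+1\}$. No row vanishes on $\mathbb C^T$, since such a row $m$ would give $I=\{m\}$ and $\rho\le1$.

*Step 3: counting phases.* Let $W=\ker A_{I,\Omega}^*$, a space of dimension $2(|I|-\rho)$. By (3), it contains the cone $W_T$ of all vectors $w=(\lambda\odot Au)_I$, with $u\in\mathbb C^T$ generic and $\lambda\neq0$ a normal at $u$.

Modulo $\pi$, the phases of $w$ are $\theta(u)=(\arg\ell_m(u))_{m\in I}$. The derivative of $\theta$ in direction $v$ is $B_I(u,iv)$, up to nonzero row factors. Since $\lambda$ is the only relation among these rows on $\mathbb C^S$, the derivative has rank $|I|-1$ there. On $\mathbb C^T$ its generic rank is thus some $\tau\ge|I|-3$. Phases are unchanged by positive scaling, so
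$$|I|-2\le\tau+1\le\dim W_T\le2(|I|-\rho). \tag{4}$$
The same holds for $T'$. Two cases remain.

*Case $|I|=2\rho-2$.* Equality holds throughout (4), so $W_{T'}$ contains an open subset of $W$. For $w\in W$ and $G\subset\Omega$, put
$$K_G(w)=\{v\in\mathbb C^G:\operatorname{Im}(\bar w_m\ell_m(v))=0\text{ for all }m\in I\}.$$
The system defining $K_{T'}(w)$ is linear in $w$ and has rank $|I|-3$ on that open subset. Its rank is therefore at most $|I|-3$ on all of $W$. Hence $\dim K_{T'}(w)\ge2k-|I|+1$ for every $w\in W$.

Now take $w\in W_T$ coming from a generic $u\in\mathbb C^T$. Then $\dim K_S(w)=2k-|I|+1$, so $K_S(w)=K_{T'}(w)$. But $u\in K_S(w)$ and $u\notin\mathbb C^{T'}$, a contradiction.

*Case $\rho=k$ and $|I|\ge2k-1$.* There is a complex-linear isomorphism $\Gamma:\mathbb C^S\to\mathbb C^{S'}$ that fixes $\mathbb C^T$ and preserves all rows in $I$. At most one row $\ell$ remains. The forms $\ell$ and $\ell\circ\Gamma$ agree and are nonzero on $\mathbb C^T$, so they are equal or linearly independent. In every case $|A\Gamma x|=|Ax|$ on some real hypersurface, which cannot lie in $\mathbb C^T$. Lemma 1(iii) gives $R_2\ge c\sigma$, again a contradiction. ∎

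## 6. CPR – Fourier Measurements

We return to the setup of [1]. Its masks are constant except at the first pixel. They are sampled on a set $\mathcal L$ of $L$ frequencies of the unitary DFT $\hat x=Fx$, so the measured linear forms are
$$\alpha_j\,x[1]+\beta_j\,\hat x[l],\qquad l\in\mathcal L. \tag{5}$$
We allow any finite number of masks and any constants $\alpha_j,\beta_j$. The random signal is now conditioned on its support containing the index $1$, so $x[1]\ne0$ almost surely.

Call an estimator *two-stage* if, up to a common phase, each $(F\tilde x)[l]$ with $l\in\mathcal L$ depends only on the intensities at frequency $l$. The algorithm of [1] is of this type. Its first stage works frequency by frequency, and its basis pursuit stage reproduces the first-stage values exactly.

**Theorem 2.** *Let $k\ge3$ and consider the measurements (5).*

*(a) If $L\ge2$, every two-stage estimator has $R_2(\sigma)\ge c\,\sigma^2\log(1/\sigma)$.*

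*(b) If $L\le2k-4$, in particular if $k=N\ge4$, the same bound holds for every estimator.*

*(c) For all $L$ and $p$, every estimator has $R_p(\sigma)\ge c\,\sigma^2$.*

*Remark.* By (c), these masks never give $R_3=O(\sigma^3)$, even with all frequencies sampled. By Theorem 1(a), $2k+2$ Gaussian vectors do.

*Proof.* (a) Fix distinct $l,l'\in\mathcal L$ and a support containing $\{1,2,3\}$. On it, $y=(x[1],\hat x[l],\hat x[l'])$ is a nondegenerate Gaussian vector. The error of $\tilde x$ is at least the error, modulo phase, of the estimate of $(y_2,y_3)$. The law of that estimate depends only on $y$.

On the set $\sigma\le|y_1|\le1$, $1\le|y_2|,|y_3|\le2$, consider the volume-preserving bijection
$$(y_1,y_2,y_3)\mapsto\big(y_1,\,y_2,\,e^{i\sigma/|y_1|}y_3\big).$$
It changes the moduli at these two frequencies by $O(\sigma)$, because rotating $y_3$ has the same effect on them as rotating $y_1$ backwards at frequency $l'$. It moves $(y_2,y_3)$ by at least $c\sigma/|y_1|$ modulo phase. The argument of Lemma 1(i) gives
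$$R_2\ge c\int_{\sigma\le|y_1|\le1}\frac{\sigma^2}{|y_1|^2}\,dy_1=2\pi c\,\sigma^2\log(1/\sigma).$$

(b) Let $1\in S$, and let $u\in\mathbb C^S$ be nonzero with $u[1]=0$. For $v[1]=0$, the condition $B(u,v)=0$ reduces to $L$ real equations in $2k-2$ unknowns. The kernel has dimension at least $2$, so $u$ is singular. Thus $\operatorname{codim}\Xi\le2$. Lemma 2, whose proof uses only the support $S$, gives the claim.

(c) Put $(\Gamma x)[n]=\overline{x[2-n]}$, with indices modulo $N$. This map conjugates $\hat x$ and permutes the supports containing $1$. On the subspace $x[1]=0$, which has codimension $2$, it preserves the moduli of (5). It is antilinear and $k-1\ge2$, so $d(x,\Gamma x)>0$ somewhere on that subspace. Lemma 1(iii) applies with $q=2$. ∎

## 7. Discussion – Outlook

Under noise, a restriction such as $x[1]\ne0$ should be judged by the codimension of the set it excludes. A complex hyperplane has codimension two, which is exactly the critical value for the mean squared error. Additional measurements that share the same reference pixel leave this codimension unchanged, while each additional Gaussian measurement controls one more moment.

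Our results concern the order of the error as $\sigma\to0$. The estimator of Section 4 searches over all supports, and we have not optimized the dependence of the constants on $k$ and $N$.

Three questions remain open. For even $k$ and small $N$, Theorem 1 leaves $M_2^{\rm av}\in\{2k,2k+1\}$. For higher moments with $\gamma>0$, it leaves a gap of $O(\log k)$ in $M_p^{\rm av}$. Finally, Gaussian vectors can be realized optically with one mask per measurement, and we do not know whether a bounded number of masks attains the count $2k+1$.
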